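# Minimax Risk for Convex Sets

Claude

*Autonomous unpublished manuscript*

A Gaussian sequence is observed whose mean lies in a known convex subset of $l_2$, and the loss is squared error. We show that least squares with a suitable convex penalty is minimax to within an absolute constant factor. The set need not be quadratically convex, symmetric, or compact. The penalty depends on the set and on the noise level, and our constant is $10^5$. For compact, orthosymmetric, quadratically convex sets, Donoho, Liu and MacGibbon obtained the constant 1.25 with linear estimates, that is, with quadratic penalties. For general convex sets quadratic penalties give no constant at all.

Their formula for the risk in terms of $n$-widths also extends to every convex set, once the approximating subspace is replaced by finitely many parallel translates of a subspace.

The penalty is constructed by optimal transport. The lower bound comes from superposing subproblems of different scales.

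**Key Words and Phrases:** Gaussian white noise, convex parameter sets, penalized least squares, Kolmogorov $n$-widths, metric entropy, channel capacity, optimal transport.

## 1. Introduction

Donoho, Liu and MacGibbon (1988, 1990), hereafter DLM, studied a Gaussian mean confined to a compact, convex, orthosymmetric set $\Theta$. They assumed that $\Theta$ is *quadratically convex*, meaning that the sequences $(\theta_i^2)$, $\theta\in\Theta$, also form a convex set. They proved that the best linear estimate has at most 1.25 times the minimax risk. They also proved that $\inf_n (d_n^2+n\sigma^2)$, formed from the Kolmogorov widths $d_n$, is at most 4.44 times the minimax risk. They asked whether some constant would serve for all convex sets, and found from the $l_1$-bodies that none does.

Later work has enlarged the family of sets, usually at a logarithmic price. Javanmard and Zhang (2012) treat symmetric polytopes. Juditsky and Nemirovski (2018) treat intersections of ellipsoids, with indirect observations, and Neykov (2025) treats certain bodies of type 2. To reach all convex sets one must enlarge the family of estimates as well.

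There is a natural way to do so. Linear shrinkage is least squares with a quadratic penalty. Soft thresholding, which succeeds on $l_1$-balls (Donoho and Johnstone, 1994), is least squares with another convex penalty. One may therefore ask whether the word "quadratic" can be struck from both hypothesis and conclusion: *is some convex penalty nearly minimax on every convex set?* The obvious candidate, which is 0 on $\Theta$ and $\infty$ elsewhere, can lose an unbounded factor; see Zhang (2013) and Chatterjee (2014).

We show that the answer is yes. Write $R_N^*$ for the minimax risk and $R_P^*$ for the minimax risk among convex penalized least squares estimates. Let $d_{n,M}$ be the error of best approximation of $\Theta$ by $M$ parallel flats of dimension $n$. Our main result, Theorem 8, says that for every nonempty convex $\Theta\subset l_2$ and every $\sigma>0$,

$$R_N^*\;\le\; R_P^*\;\le\;\inf_{n,M}\left\{d_{n,M}^2+\sigma^2(n+2\log M)\right\}\;\le\;10^5\,R_N^*. \tag{1.1}$$

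So both conclusions of DLM have counterparts for all convex sets, free of logarithmic factors and of the dimension. On their sets the bound $R_P^*\le1.25R_N^*$ still holds. We do not improve that number, and we have not tried to optimize ours.

The closest general result known to us is that of Neykov (2022). Following Le Cam (1973) and Birgé (1983), he determines the minimax risk of any bounded convex set in $\mathbf R^d$, up to constants, by its *local* entropy. His estimate searches through a sequence of local packings. The simpler *global* entropy is known to suffice for sufficiently rich sets (Yang and Barron, 1999). In general, however, it measures coding redundancy and not risk (Mourtada, 2023).

Relation (1.1) adds two facts. First, the minimax rate is attained by a convex penalty, and hence by an estimate that is a nonexpansive function of the data. Second, on a convex set the whole discrepancy between the local and global entropy rates is due to one linear subspace, of dimension $O(R_N^*/\sigma^2)$. We know of no earlier proof of either fact.

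Sections 3 and 4 give the upper bound, and sections 5 to 7 the lower bound. Section 8 shows that convexity cannot be dropped.

## 2. The Problem

We observe

$$y_i=\theta_i+\varepsilon_i,\qquad i=0,1,2,\dots, \tag{2.1}$$

with independent $N(0,\sigma^2)$ errors and $\theta\in\Theta\subset l_2$. The minimax risk is

$$R_N^*(\sigma;\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2 .$$

By a *penalty* we mean a lower semicontinuous convex function $f:V\to(-\infty,\infty]$, not identically infinite, on a finite-dimensional subspace $V$ of $l_2$. The orthogonal projection $P_Vy$ is a well defined Gaussian vector, and the *penalized estimate* is

$$\hat\theta^f=\arg\min_{t\in V}\left\{\tfrac12\|P_Vy-t\|^2+f(t)\right\}. \tag{2.2}$$

Like every proximal map, it is a 1-Lipschitz function of $P_Vy$. Put

$$R_P^*(\sigma;\Theta)=\inf_f\sup_{\theta\in\Theta}E\|\hat\theta^f-\theta\|^2 .$$

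The choice $f=0$ gives a truncated series estimate. The choice $f(t)=\frac12\sum(1/c_i-1)t_i^2$, on finitely many coordinates with $0<c_i\le1$, gives the linear rule $(c_iy_i)$.

On the sets of DLM the minimax linear rule is $(c_iy_i)$ with $0\le c_i\le1$. Dropping its coordinates beyond the $N$-th adds at most $\sup_\Theta\sum_{i>N}\theta_i^2$ to its risk, and this tends to 0 by compactness. Their theorem therefore gives $R_P^*\le1.25R_N^*$ on those sets.

## 3. Finite Sets

We begin with the problem of competing against finitely many given points. A convex penalty does this well, however the points are placed.

**Theorem 1.** *Let $x_1,\dots,x_M$ be distinct points of $l_2$, and let $p_1,\dots,p_M$ be positive with sum 1. There is a penalty $f$ on the span of the $x_j$ such that, for every $\theta\in l_2$,*

$$E\|\hat\theta^f-\theta\|^2\le\min_j\left\{\|\theta-x_j\|^2+2\sigma^2\log(1/p_j)\right\}. \tag{3.1}$$

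**Proof.** Let $V$ be the span. The component of $\theta$ orthogonal to $V$ adds the same amount to both sides. So we may work in $V$, with $y=\theta+\varepsilon$ and $\varepsilon\sim\gamma=N(0,\sigma^2\mathrm{Id})$.

For $a\in\mathbf R^M$ define the cells

$$A_j=\{u\in V:\ \langle u,x_j\rangle-a_j\ge\langle u,x_k\rangle-a_k\ \text{ for all }k\}.$$

We first choose $a$ so that $\gamma(A_j)=p_j$ for all $j$. The convex function

$$g(a)=E\max_k\{\langle\varepsilon,x_k\rangle-a_k\}+\sum_kp_ka_k$$

is unchanged when a constant is added to all the $a_k$. When $\min_k a_k=0$ we have $g(a)\ge\sum p_ka_k$, so $g$ attains its minimum. Ties in the maximum have probability zero, so $g$ is differentiable, with $\partial g/\partial a_j=p_j-\gamma(A_j)$. Any minimizer is therefore suitable.

Now define

$$f(t)=\min\Big\{\sum\lambda_ka_k:\ \lambda_k\ge0,\ \sum\lambda_k=1,\ \sum\lambda_kx_k=t\Big\},$$

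with $f=\infty$ off the convex hull of the points. If $u\in A_j$, then $a_k\ge a_j+\langle u,x_k-x_j\rangle$ for all $k$. Since $f(x_j)\le a_j$, averaging gives

$$f(t)\ge f(x_j)+\langle u,t-x_j\rangle,\qquad t\in V,\ u\in A_j. \tag{3.2}$$

Write $\hat\theta=\hat\theta^f$. The criterion in (2.2) is strongly convex, so

$$\tfrac12\|y-\hat\theta\|^2+f(\hat\theta)+\tfrac12\|\hat\theta-x_j\|^2\le\tfrac12\|y-x_j\|^2+f(x_j).$$

Substitute $y=\theta+\varepsilon$ and use (3.2). For every $u\in A_j$,

$$\begin{aligned}\|\hat\theta-\theta\|^2&\le\|x_j-\theta\|^2+2\langle\varepsilon-u,\hat\theta-x_j\rangle-\|\hat\theta-x_j\|^2\\&\le\|x_j-\theta\|^2+\|\varepsilon-u\|^2.\end{aligned} \tag{3.3}$$

Talagrand (1996) proved that any probability measure $\mu$ can be coupled with $\gamma$ so that the mean squared distance is at most $2\sigma^2\,\mathrm{KL}(\mu\,\|\,\gamma)$. Taking $\mu=\gamma(\cdot\mid A_j)$ gives $E\,\mathrm{dist}^2(\varepsilon,A_j)\le2\sigma^2\log(1/p_j)$. With (3.3), this is (3.1). □

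**Remarks.**

1. Cells of prescribed measure come from semi-discrete optimal transport; see Aurenhammer, Hoffmann and Aronov (1998). Bounding the error by the distance from the noise to a subdifferential is also a known device; see Oymak and Hassibi (2016).

2. Inequalities of the form (3.1) are known for exponential weights (Leung and Barron, 2006) and for Q-aggregation (Dai, Rigollet and Zhang, 2012). What matters here is that the estimate has the form (2.2) with $f$ convex.

## 4. Widths for Parallel Flats

For integers $n\ge0$ and $M\ge1$ let

$$d_{n,M}=\inf_{F,X}\ \sup_{\theta\in\Theta}\mathrm{dist}(\theta,F+X),$$

where $F$ runs over subspaces of dimension at most $n$, and $X$ over nonempty sets of at most $M$ points. When $\Theta=-\Theta$, $d_{n,1}$ is the Kolmogorov width $d_n$. At the other extreme, $d_{0,M}$ is an entropy number.

Given $F$ and $X$, projecting $X$ on $F^\perp$ leaves $F+X$ unchanged, so suppose $X\subset F^\perp$. Take the penalty of Theorem 1 for $X$, with equal weights, and extend it to $F\oplus\mathrm{span}\,X$ by making it constant along $F$. The minimization (2.2) then splits. On $F$ the estimate is $P_Fy$, with risk $\sigma^2\dim F$. On $F^\perp$ we have (3.1). This proves

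**Proposition 2.** *For every finite-dimensional subspace $F$ and nonempty finite set $X$ there is a penalty $f$ with*

$$E\|\hat\theta^f-\theta\|^2\le\mathrm{dist}^2(\theta,F+X)+\sigma^2(\dim F+2\log|X|),\qquad\theta\in l_2.$$

The idea of keeping the data on one subspace and treating its complement nonlinearly appears in Zhang (2013). It remains to find a good pair $(F,X)$ when $\Theta$ is convex.

## 5. Capacity and Bayes Risk

From here through Theorem 7, $\sigma=1$ and $K$ is a nonempty compact convex subset of $\mathbf R^d$. A *prior on $K$* is a random vector with values in $K$. The letters $Z,Z',W,\dots$ denote standard Gaussian vectors, independent of each other and of the priors. For a bounded random vector $\theta$ put

$$\mathcal I(\theta)=I(\theta;\theta+Z),\qquad J(\theta)=E\,\mathrm{Cov}(\theta\mid\theta+Z),$$

where $I(\cdot\,;\cdot)$ is mutual information. The largest Bayes risk and the capacity of $K$ are

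$$\rho(K)=\sup\mathrm{tr}\,J(\theta),\qquad C(K)=\sup\mathcal I(\theta),$$

the suprema being over priors on $K$. Both are translation invariant, and $\rho(K)\le R_N^*(1;K)$.

We use three standard facts, in which $\preceq$ is the order of positive semidefinite matrices:

$$\mathcal I(\theta)\le\tfrac12E\|\theta-c\|^2\quad\text{for every fixed }c; \tag{5.1}$$

$$\mathcal I(A\theta)\le\mathcal I(B\theta)\quad\text{if }A^TA\preceq B^TB; \tag{5.2}$$

$$\mathcal I(a\theta)-\mathcal I(b\theta)=\int_b^a\mathrm{tr}\,J(t\theta)\,\frac{dt}t,\qquad0<b<a. \tag{5.3}$$

The first is the power bound for a Gaussian channel, and the second is data processing. The third is the identity of Guo, Shamai and Verdú (2005). The appendix derives from (5.1) that, for every orthogonal projection $P$,

$$\mathcal I((\mathrm{Id}+P)\theta)\le\mathcal I(\theta)+\tfrac32\,\mathrm{tr}\,PJ(\theta). \tag{5.4}$$

The quantity $t^{-2}\,\mathrm{tr}\,J(t\theta)$ is the Bayes risk for $\theta$ at noise level $1/t$, so it is nonincreasing in $t$. By convexity $aK+bK=(a+b)K$ for $a,b\ge0$. In particular $tK$ lies in a translate of $K$ when $t\le1$. Hence

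$$\rho(tK)\le\max(1,t^2)\,\rho(K),\qquad t>0. \tag{5.5}$$

By (5.3), the risk bounds the growth of capacity under dilation. For convex sets there is a converse.

**Lemma 3.** $\ \rho(K)\le8\,\{C(3K)-C(K)\}$.

**Proof.** Let $\theta$ and $U$ be independent priors on $K$. Put $V=\theta/\sqrt2$ and $s=V+Z'$. Two independent observations of $V$ amount to one observation of $\theta$. So by (5.3),

$$I(V;V+Z\mid s)=\mathcal I(\theta)-\mathcal I(\theta/\sqrt2)\ge\mathrm{tr}\,J(\theta)\int_{1/\sqrt2}^1t\,dt=\tfrac14\mathrm{tr}\,J(\theta).$$

By (5.1), applied conditionally on $s$, and (5.5),

$$I(V;V/2+Z\mid s)\le\tfrac18\mathrm{tr}\,J(V)\le\tfrac18\rho(K).$$

Given $s$, the vector $2U+V$ is a prior on a translate of $3K$. The chain rule gives

$$C(3K)\ge I(U;2U+V+Z\mid s)+I(V;V+Z\mid s).$$

Halving the observation and adding independent noise shows that the first term is at least

$$\begin{aligned}I(U;U+V/2+Z\mid s)&=I(U,V;U+V/2+Z\mid s)-I(V;V/2+Z\mid s)\\&\ge\mathcal I(U)-\tfrac18\rho(K).\end{aligned}$$

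Thus $C(3K)\ge\mathcal I(U)+\frac14\mathrm{tr}\,J(\theta)-\frac18\rho(K)$. Take suprema over $U$ and $\theta$. □

We shall need to change the shape of $K$. Call a matrix $T$ a *contraction* if its operator norm is at most 1. The next proof is an information-theoretic version of the covering argument of Ruzsa (1999).

**Lemma 4.** *For every contraction $T$, $\ \rho(TK)\le164\,\rho(K)$.*

**Proof.** Put $b=1/\sqrt2$ and $a=3+b$, so that $a^2<13.75$. Fix $\eta>0$. Let $\theta$ be a prior on $3K$, and let $U$ be an independent prior on $bK$ with $\mathcal I(U)\ge C(bK)-\eta$. Put

$$y=\theta+U+Z,\qquad e=\theta+U-E(\theta+U\mid y).$$

Since $\theta+U$ is a prior on $aK$, (5.5) gives $E\|e\|^2\le13.75\rho(K)$. By the chain rule, (5.3) and (5.5),

$$\begin{aligned}I(\theta;y)&=\mathcal I(\theta+U)-\mathcal I(U)\le C(aK)-C(bK)+\eta\\&\le\rho(K)\int_b^a\max(1,t^2)\frac{dt}t+\eta\le6.75\rho(K)+\eta.\end{aligned}$$

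Given $y$, the vector $\theta$ equals $e-U$ plus a constant. Write $W=(W_1-W_2)/\sqrt2$. Given $y$, the observation $T\theta+W$ is then a function of the pair $\sqrt2\,Te+W_1$, $\sqrt2\,TU+W_2$. The information carried by two channels with independent noises is at most the sum of their informations, even when the inputs are dependent. Apply (5.1) to the first channel, and note that $\sqrt2\,TU\in TK$ in the second. This gives

$$I(\theta;T\theta+W\mid y)\le E\|e\|^2+C(TK).$$

Therefore

$$\mathcal I(T\theta)\le I(\theta;y)+I(\theta;T\theta+W\mid y)\le C(TK)+20.5\rho(K)+\eta.$$

It follows that $C(3TK)-C(TK)\le20.5\rho(K)$. Apply Lemma 3 to $TK$. □

## 6. Superposition of Subproblems

By (5.3), capacity accumulates the Bayes risks of the subproblems $K/2,K/4,\dots$, and so it may be much larger than $\rho(K)$. We now combine all these subproblems into a single prior. Their error covariances add, except in directions where the sum has already reached the noise level.

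**Lemma 5.** *Let $\theta_l$ be a prior on $2^{-l}K$, for $l=1,\dots,L$, and put $G=\sum_lJ(\theta_l)$. Then*

$$\mathrm{tr}\,G(2\,\mathrm{Id}+G)^{-1}\le6\,\rho(K). \tag{6.1}$$

**Proof.** We construct a prior $S$, together with a random vector $\Psi$ that is correlated with $S$ but has conditional mean zero given the data.

Put $J_l=J(\theta_l)$ and $r_l=2^{-l/2}$. For each $l$ take $2^l$ copies $\theta_{lj}$ of $\theta_l$, all independent, and let

$$S=\sum_{l,j}r_l\theta_{lj},\qquad y=S+Z.$$

By convexity $\sum_j\theta_{lj}\in K$, so $S$ is a prior on $(\sum r_l)K$. Since $\sum r_l\le1+\sqrt2$, (5.5) gives

$$\mathrm{tr}\,J(S)\le6\rho(K). \tag{6.2}$$

With further independent standard Gaussian vectors $W_{lj}$, define

$$z_{lj}=r_lZ+\sqrt{1-r_l^2}\;W_{lj},\qquad e_{lj}=\theta_{lj}-E(\theta_{lj}\mid\theta_{lj}+z_{lj}),\qquad\Psi=\sum_{l,j}r_le_{lj}.$$

Each $z_{lj}$ is standard Gaussian and is independent of $Z-r_lz_{lj}$. Hence $y$ is the sum of $r_l(\theta_{lj}+z_{lj})$ and a vector independent of the pair $(\theta_{lj},z_{lj})$. It follows that $E(e_{lj}\mid y)=0$. Also $Ee_{lj}\theta_{lj}^T=J_l$, and $e_{lj}$ is independent of the other copies. As $2^lr_l^2=1$,

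$$E(\Psi\mid y)=0,\qquad E\,\Psi S^T=G. \tag{6.3}$$

We claim that

$$E\,\Psi\Psi^T\preceq2G+G^2. \tag{6.4}$$

Fix $v\in\mathbf R^d$. Given $Z$, the $e_{lj}$ are independent, so

$$E\,\mathrm{Var}(\langle v,\Psi\rangle\mid Z)\le\sum_{l,j}r_l^2\,v^TJ_lv=v^TGv. \tag{6.5}$$

To treat the conditional mean, put $g_l(z)=E(\langle v,e_{lj}\rangle\mid z_{lj}=z)$. In $L_2$ of standard Gaussian measure, $g_l$ has mean zero and $\|g_l\|_2^2\le v^TJ_lv$. The error $e_{lj}$ is uncorrelated with $\theta_{lj}+z_{lj}$, so $Ee_{lj}z_{lj}^T=-J_l$. The Hermite expansion of $g_l$ is therefore

$$g_l(z)=-\langle J_lv,z\rangle+h_l(z),$$

where $h_l$ contains only terms of degree at least 2, and $\|h_l\|_2^2\le v^TJ_lv$.

By Mehler's formula, conditioning $g_l(z_{lj})$ on $Z$ multiplies the terms of degree $k$ by $r_l^k$. So

$$E(\langle v,e_{lj}\rangle\mid Z)=-r_l\langle J_lv,Z\rangle+\tilde h_l(Z),\qquad\|\tilde h_l\|_2\le r_l^2\|h_l\|_2,$$

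with $\tilde h_l$ orthogonal to linear functions. Summing,

$$E(\langle v,\Psi\rangle\mid Z)=-\langle Gv,Z\rangle+\sum_l2^lr_l\tilde h_l(Z).$$

The last sum has norm at most $\sum r_l\|h_l\|_2$. By Cauchy–Schwarz and $\sum r_l^2\le1$, this is at most $(v^TGv)^{1/2}$. The conditional mean thus has second moment at most $v^TG^2v+v^TGv$. Adding (6.5) proves (6.4).

Finally let $B=(2\,\mathrm{Id}+G)^{-1}$. By (6.3) and (6.4),

$$\begin{aligned}0\le E\|S-E(S\mid y)-B\Psi\|^2&\le\mathrm{tr}\,J(S)-2\,\mathrm{tr}\,BG+\mathrm{tr}\,B(2G+G^2)B\\&=\mathrm{tr}\,J(S)-\mathrm{tr}\,BG.\end{aligned}$$

Together with (6.2) this gives (6.1). □

**Remark.** The argument is related to the convolution inequality for Fisher information (Stam, 1959), in which each summand receives an independent share of the noise. Here the shares overlap. The Hermite expansion shows that the main cost of the overlap is the linear term, which produces $G^2$.

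The large eigenvalues of $G$ lie in directions that depend on the priors. The determinant argument of Kiefer and Wolfowitz (1960) supplies one subspace for all priors at once.

**Lemma 6.** *There is a subspace $H$ with $\dim H\le18\rho(K)$ such that the orthogonal projection $P$ on $H^\perp$ satisfies*

$$\sum_{l\ge1}\ \sup\left\{\mathrm{tr}\,PJ(\theta):\ \theta\text{ a prior on }2^{-l}K\right\}\le18\rho(K). \tag{6.6}$$

**Proof.** Let $\mathcal G$ be the closed convex hull of the matrices $G$ of Lemma 5, for all $L$. It is compact, since $\mathrm{tr}\,J(\theta_l)\le4^{-l}\mathrm{diam}^2K$.

For a mixture of priors, $J$ dominates the corresponding mixture of the matrices $J$, because revealing the mixing label can only reduce the error covariance. Sums of different lengths can be padded with constant priors. So a convex combination of matrices $G$ is dominated by another such matrix. The left side of (6.1) is continuous and increasing in $G$, and hence (6.1) holds throughout $\mathcal G$.

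Let $G_*$ maximize $\log\det(2\,\mathrm{Id}+G)$ over $\mathcal G$, and put $B=(2\,\mathrm{Id}+G_*)^{-1}$. Differentiating along the segment from $G_*$ to $G$ gives

$$\mathrm{tr}\,BG\le\mathrm{tr}\,BG_*\le6\rho(K),\qquad G\in\mathcal G.$$

Let $H$ be spanned by the eigenvectors of $G_*$ with eigenvalue above 1. Each contributes at least $1/3$ to $\mathrm{tr}\,BG_*$, so $\dim H\le18\rho(K)$. Moreover $P\preceq3B$, so $\mathrm{tr}\,PG\le18\rho(K)$ for all $G\in\mathcal G$. The priors $\theta_l$ may be chosen separately for each $l$, and (6.6) follows. □

## 7. Convex Sets

We can now show that capacity is bounded by a multiple of the risk, once a single subspace has been projected away.

**Theorem 7.** *For every nonempty compact convex $K\subset\mathbf R^d$ there is a subspace $F$ such that, with $Q$ the orthogonal projection on $F^\perp$,*

$$(\log2)\dim F\le7000\,\rho(K),\qquad C(QK)\le7000\,\rho(K).$$

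**Proof.** We contract $K$ so as to balance its capacity at all scales against the loss of volume, and then compare the chosen contraction with two competitors.

Assume $K$ is not a point, so that $\rho=\rho(K)>0$. For invertible contractions $T$ define

$$\Lambda(T)=\sum_{l\ge0}C(2^{-l}TK)-\log|\det T|.$$

This is nonnegative, and finite by (5.1). Choose $T$ with $\Lambda(T)\le\inf\Lambda+\rho$. By (5.2), replacing $T$ by $(T^TT)^{1/2}$ does not change $\Lambda$, so we take $T$ symmetric and positive definite. Put $K'=TK$.

*First competitor.* Let $H$ and $P$ be given by Lemma 6 for $K'$, and put $T_1=\frac12(\mathrm{Id}+P)T$. This is a contraction, and $|\det T_1|=2^{-\dim H}\det T$. Since $2^{-l}T_1K=(\mathrm{Id}+P)\,2^{-l-1}K'$, (5.4) gives

$$C(2^{-l}T_1K)\le C(2^{-l-1}K')+\tfrac32\sup\left\{\mathrm{tr}\,PJ(\theta):\ \theta\text{ a prior on }2^{-l-1}K'\right\}.$$

Sum over $l\ge0$. The term $C(K')$ is missing on the right, and so Lemma 6 yields

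$$\Lambda(T_1)\le\Lambda(T)-C(K')+(27+18\log2)\,\rho(K').$$

As $\Lambda(T_1)\ge\Lambda(T)-\rho$, we obtain $C(K')\le39.5\rho(K')+\rho$. Now use (5.4) with $P=\mathrm{Id}$, and then Lemma 4:

$$C(2K')\le C(K')+\tfrac32\rho(K')\le41\rho(K')+\rho\le6725\rho. \tag{7.1}$$

*Second competitor.* Let $F$ be spanned by the eigenvectors of $T$ with eigenvalue at most $1/2$. Let $T_2$ be obtained from $T$ by doubling these eigenvalues. Then $T_2$ is a contraction and $T_2^2\preceq4T^2$. By (5.2), $C(2^{-l}T_2K)\le C(2^{1-l}K')$, whence

$$\Lambda(T)-\rho\le\Lambda(T_2)\le\Lambda(T)+C(2K')-(\log2)\dim F.$$

By (7.1), $(\log2)\dim F\le6726\rho$.

Finally $Q\preceq4T^2$, so (5.2) and (7.1) give $C(QK)\le C(2K')\le6725\rho$. □

We return to $l_2$ and to a general noise level.

**Theorem 8.** *Let $\Theta$ be a nonempty convex subset of $l_2$, and let $\sigma>0$. Then*

$$R_N^*(\sigma;\Theta)\le R_P^*(\sigma;\Theta)\le\inf_{n,M}\left\{d_{n,M}^2+\sigma^2(n+2\log M)\right\}\le10^5\,R_N^*(\sigma;\Theta).$$

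*If $R_N^*(\sigma;\Theta)$ is finite, some penalized estimate has maximum risk at most $10^5R_N^*(\sigma;\Theta)$.*

**Proof.** The first inequality is trivial, and the second follows from Proposition 2. For the rest, rescale to $\sigma=1$ and assume $R_N^*<\infty$. By Proposition 2 it is enough to find $F$, $X$ and $r$ with

$$\sup_{\theta\in\Theta}\mathrm{dist}(\theta,F+X)\le r,\qquad r^2+\dim F+2\log|X|\le10^5R_N^*. \tag{7.2}$$

Suppose first that $\Theta=K$ is compact and finite-dimensional. By sufficiency we may work in its span. The appendix proves two elementary bounds. The first is

$$\rho(K)\ge\tfrac16\min(1,\mathrm{diam}^2K). \tag{7.3}$$

The second concerns a vector $\theta$ uniform on $M\ge2$ points whose mutual distances are at least $\sqrt{8\log M}$:

$$\mathcal I(\theta)\ge\log(M/4). \tag{7.4}$$

If $\mathrm{diam}\,K\le1$, take $F=\{0\}$, $X$ a single point of $K$, and $r=\mathrm{diam}\,K$. Then (7.2) follows from (7.3).

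Otherwise $\rho(K)\ge1/6$. Take $F$ and $Q$ from Theorem 7, and set

$$\Gamma=7000\rho(K),\qquad M=\lfloor4e^\Gamma\rfloor+1,\qquad r^2=8\log M.$$

Since $\log(M/4)>\Gamma\ge C(QK)$, (7.4) shows that $QK$ cannot contain $M$ points at mutual distances at least $r$. A maximal $r$-separated subset $X$ of $QK$ therefore has fewer than $M$ points. By maximality, every point of $K$ is within $r$ of $F+X$. As $M\le5e^\Gamma$,

$$r^2+\dim F+2\log|X|\le10(\Gamma+\log5)+\frac{\Gamma}{\log2}\le80150\,\rho(K)+17\le10^5\rho(K).$$

This proves (7.2) for $K$. The general case follows by a weak compactness argument, given in the appendix. □

**Remarks.**

1. Both indices of $d_{n,M}$ are needed. With $M=1$ and $\Theta$ symmetric we are back at the Kolmogorov widths, which give the wrong rate on the $l_1$-bodies of DLM. With $n=0$ the formula already fails for a segment of length $2\tau$. There $R_N^*\le\sigma^2$, whereas $\inf_M(\tau^2/M^2+2\sigma^2\log M)\to\infty$ as $\tau\to\infty$.

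2. The same estimate satisfies a deviation bound. By (3.3) its loss is at most $r^2+D^2$, where $D$ is a 1-Lipschitz function of the noise and $ED^2\le\sigma^2(\dim F+2\log|X|)$. By Gaussian concentration, for each $\theta\in\Theta$ and $t>0$ the loss is at most $2\cdot10^5R_N^*+4\sigma^2t$ with probability at least $1-e^{-t}$.

3. The theorem asserts that a good penalty exists. It does not give a fast algorithm, since the number of points in $X$ may be exponential in $R_N^*/\sigma^2$.

4. We do not know the smallest constant that can replace $10^5$ in the comparison of $R_P^*$ with $R_N^*$.

## 8. Non Convex Sets

Without convexity, the ratio $R_P^*/R_N^*$ is unbounded even for sets of two points.

**Proposition 9.** *Let $\Theta=\{-\tau u,\tau u\}$, with $\|u\|=1$ and $\tau\ge1$. Then $R_P^*(1;\Theta)\ge1/30$, while $R_N^*(1;\Theta)\to0$ as $\tau\to\infty$.*

**Proof.** The estimate $\tau\,\mathrm{sgn}\langle y,u\rangle\,u$ has risk at most $4\tau^2e^{-\tau^2/2}$, which gives the second claim.

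For the first, couple observations $y$ and $y'$ with means $\tau u$ and $-\tau u$. Give them independent noises $z$ and $z'$ along $u$, and the same noise orthogonal to $u$. Let $\xi$ and $\xi'$ be the errors along $u$ of a penalized estimate applied to $y$ and $y'$. The estimate is 1-Lipschitz, so

$$2\tau+\xi-\xi'\le|2\tau+z-z'|.$$

The event $1\le z'-z\le2$ has probability above $0.16$. On this event $\xi-\xi'\le-1$, and so $\xi^2+\xi'^2\ge1/2$. One of the two risks is therefore at least $0.04$. □

## 9. Appendix

**Proof of (5.4).** Let $y=\theta+Z$ and $y'=\sqrt3\,P\theta+Z'$. The statistic $y+\sqrt3\,Py'$ is sufficient for $\theta$. Given $\theta$, it is Gaussian with mean $(\mathrm{Id}+3P)\theta$ and covariance $\mathrm{Id}+3P=(\mathrm{Id}+P)^2$. So the pair $(y,y')$ carries the same information as $(\mathrm{Id}+P)\theta+Z$, and

$$\mathcal I((\mathrm{Id}+P)\theta)=\mathcal I(\theta)+I(\theta;y'\mid y).$$

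By (5.1), applied conditionally on $y$, the last term is at most $\frac32E\|P(\theta-E(\theta\mid y))\|^2=\frac32\mathrm{tr}\,PJ(\theta)$. □

**Proof of (7.3).** Put $\tau=\frac12\min(1,\mathrm{diam}\,K)$. By convexity $K$ contains two points at distance $2\tau$. Giving them equal mass leads to the scalar problem $\theta=\pm\tau$, in which the posterior mean is $\tau\tanh(\tau y)$. The Bayes risk is

$$\tau^2\{1-E\tanh^2(\tau y)\}\ge\tau^2\{1-\tau^2(1+\tau^2)\}\ge\tfrac{11}{16}\tau^2,$$

and $11/64>1/6$. □

**Proof of (7.4).** This is a standard bound by Hellinger affinities; compare Haussler and Opper (1997). Let $y=\theta+Z$ and let $\phi$ be the standard Gaussian density. For each of the $M$ points $x$ put $L_x=\phi(y-x)/\phi(y-\theta)$. Then

$$\mathcal I(\theta)=\log M-E\log\sum_xL_x\ge\log M-2\log E\sum_x\sqrt{L_x},$$

by $\sum L_x\le(\sum\sqrt{L_x})^2$ and Jensen's inequality. Now $E(\sqrt{L_x}\mid\theta)=\exp(-\|x-\theta\|^2/8)$. This is 1 for $x=\theta$ and at most $1/M$ otherwise. Hence $E\sum\sqrt{L_x}\le2$. □

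**Proof of (7.2) for general $\Theta$.** Let $\theta^1,\theta^2,\dots$ be dense in $\Theta$, and let $K_m$ be the convex hull of the first $m$ points. Since $K_m\subset\Theta$, the case already proved supplies $F_m$, $X_m\subset F_m^\perp$ and $r_m$ such that $K_m$ lies within $r_m$ of $F_m+X_m$, and

$$r_m^2+\dim F_m+2\log|X_m|\le10^5R_N^*(1;\Theta).$$

Pass to a subsequence along which $\dim F_m=n$ and $|X_m|=M$ are constant and $r_m\to r$. Let $u_1^m,\dots,u_n^m$ be an orthonormal basis of $F_m$, and let $x_1^m,\dots,x_M^m$ be the points of $X_m$. Along a further subsequence each $u_i^m$ converges weakly to some $u_i$, and each $x_j^m$ either converges weakly to some $x_j$ or tends to infinity in norm. Let $F$ be the span of the $u_i$, and let $X$ be the set of limits $x_j$.

Fix a point $\theta$ of the dense sequence. For every large $m$ there is an index $j$ with

$$\Big\|\theta-\sum_i\langle\theta,u_i^m\rangle u_i^m-x_j^m\Big\|\le r_m.$$

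Some $j$ occurs for infinitely many $m$. For this $j$ the sequence $x_j^m$ cannot tend to infinity, so it converges weakly. The norm is weakly lower semicontinuous, and hence $\mathrm{dist}(\theta,F+X)\le r$. By density the same bound holds on all of $\Theta$. Since $\dim F\le n$ and $1\le|X|\le M$, (7.2) follows. □
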